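# The Price of Local Accuracy: Tight Upload Complexity of Non-Convex Federated Learning Beyond Consensus

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated learning beyond consensus (Bedi et al., 2022) lets each of $N$ devices keep a model within distance $\sqrt\gamma$ of the global model, and trains by sampling devices. We determine how many device uploads this problem requires for $L$-smooth non-convex losses with exact gradients and initial gap $\Delta$. The goal is a KKT point with global residual $\epsilon$ and local residual $\eta\in(0,\epsilon]$. If $N\ge4$, the dimension is unrestricted, and $L\Delta/\epsilon^2$ exceeds a constant multiple of $\sqrt N$, the optimal number of uploads is

$$
\Theta\left(\Big(\sqrt N+\min\Big\{m,\ \sqrt m\,\frac{\epsilon}{\eta}\Big\}\Big)\frac{L\Delta}{\epsilon^2}\right),\qquad m=\min\Big\{N,\frac{L^2\gamma}{\epsilon^2}\Big\}.
$$

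Downlink traffic and local computation are not charged. The lower bound covers all randomized first-order protocols, with any finite budget of local queries, arbitrary messages, and any rule for selecting devices. Uniform sampling attains it. Thus local accuracy, which costs no extra rounds, does cost uploads. For fixed $N$ and $\gamma>0$, small $\epsilon$, and $\eta\le\epsilon/\sqrt N$, sampling saves at most a constant factor over full participation. Under consensus it saves a factor of $\sqrt N$.

## 1. Introduction

Federated learning (FL) usually seeks one model that minimizes the average $F=\frac1N\sum_if_i$ of $N$ device losses. Bedi et al. (2022) replace this goal by the program

$$
\min_{z,x_1,\dots,x_N}\ \frac1N\sum_{i=1}^Nf_i(x_i)\quad\text{s.t.}\quad\|x_i-z\|^2\le\gamma\quad\forall i. \tag{1}
$$

Here $z$ is the global model and $x_i$ is the local model of device $i$. Their algorithm, `FedBC`, samples devices and has each solve a local problem to a chosen accuracy. They bound the average of $\|\nabla F(z^t)\|^2$ by an $O(1/T)$ term plus error terms that do not vanish with $T$. The tolerance appears in that bound only through a term of order $\gamma/T$.

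This guarantee does not say how expensive it is to solve (1) itself. At $\gamma=0$, variance reduction finds an $\epsilon$-stationary point with $O(N+\sqrt NL\Delta/\epsilon^2)$ uploads (Fang et al., 2018). One might expect the same for $\gamma>0$, since devices can refine their own models without communicating. We therefore ask:

*"Can device sampling save as much communication beyond consensus as it does under consensus?"*

In general it cannot, and we identify the loss up to universal constants.

**Contributions.** Our results concern smooth non-convex losses, exact gradients, unrestricted dimension, and a local accuracy $\eta$ at least as fine as the global accuracy $\epsilon$.

**(1)** We prove a lower bound of $\Omega(\min\{m,\sqrt m\,\epsilon/\eta\}L\Delta/\epsilon^2)$ uploads whenever $m$ and $L\Delta/(\sqrt m\epsilon^2)$ exceed a universal constant (Theorem 4.4). It holds even if the gradients of any two devices differ by at most $L\sqrt\gamma$ everywhere.

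**(2)** We give an algorithm, `ReplayBC`, whose cost is of the order of this bound plus the consensus cost, for every $\eta>0$ (Theorem 4.5).

**(3)** We obtain a tight trade-off between global and local accuracy (Corollary 4.6). For fixed $N$ and $\gamma>0$, small $\epsilon$, and $\epsilon/\sqrt N\le\eta\le\epsilon$, the optimal number of uploads is $\Theta(\sqrt NL\Delta/(\epsilon\eta))$. In this range, an upload budget fixes the product of the two accuracies.

**Related Works.** The closest published lower bounds concern $\gamma=0$. Fang et al. (2018) and Zhou and Gu (2019) prove that $\sqrt NL\Delta/\epsilon^2$ component queries are necessary under mean-squared smoothness. Peng et al. (2026) establish this for individually smooth components. Our bound exceeds that rate by a factor of up to $\sqrt N$, also with individually smooth losses.

Zhang et al. (2021) prove an $\Omega(\epsilon^{-2})$ round lower bound under full participation. For personalized FL, Hanzely et al. (2020) give lower bounds for strongly convex problems with a quadratic penalty. Pillutla et al. (2022) give upper bounds on a weighted sum of squared global and local gradient norms under sampling. We know of no earlier published result that determines the joint cost of the two accuracies. Appendix A credits the techniques we use.

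## 2. Problem Formulation

We study (1) over $\mathbb R^d$ and write $r=\sqrt\gamma$. For a feasible point, let $\mathcal N_i$ be the normal cone at $x_i$ of the ball with center $z$ and radius $r$. The *local residual* is

$$
\rho_i=\operatorname{dist}\big(-\nabla f_i(x_i),\mathcal N_i\big).
$$

We call a feasible point an **$(\epsilon,\eta)$-KKT point** if

$$
\Big\|\frac1N\sum_i\nabla f_i(x_i)\Big\|\le\epsilon,\qquad\frac1N\sum_i\rho_i^2\le\eta^2. \tag{2}
$$

**Interpretation of $\eta$:** For $\gamma>0$, $\rho_i$ is the least value of $\|\nabla f_i(x_i)+2\lambda_i(x_i-z)\|$ over multipliers $\lambda_i\ge0$ that satisfy complementary slackness. This Lagrangian gradient is what the local oracle of `FedBC` makes small. For $\gamma=0$, (2) reduces to $\|\nabla F(z)\|\le\epsilon$.

Small values of $\eta$ arise naturally. Suppose the reduced objective $z\mapsto\frac1N\sum_i\min_{\|x-z\|\le r}f_i(x)$ has a gradient of norm at most $\epsilon$ at $z$. Let $x_i$ be the exact local minimizers. The smooth function $y\mapsto\frac1N\sum_if_i(x_i+y-z)$ touches the reduced objective from above at $z$, so their gradients agree. Hence $(z,x_1,\dots,x_N)$ is an $(\epsilon,0)$-KKT point.

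**Protocols:** A protocol with $M$ uploads and local budget $K$ has shared randomness and runs for $M$ steps. In each step, one device receives the whole transcript, makes at most $K$ adaptive queries $x\mapsto(f_i(x),\nabla f_i(x))$, and appends an arbitrary message. Devices keep their memory, and query points are unrestricted. A round with $S$ participants counts as $S$ uploads.

At the end, the server outputs $z$ as a function of the transcript and the shared randomness. The protocol *succeeds* if some $x_1,\dots,x_N$ complete $z$ to an $(\epsilon,\eta)$-KKT point. Our lower bound holds even if the sequence of devices is chosen with full knowledge of the losses. Our algorithm samples uniformly and also lets each device compute its $x_i$.

## 3. `ReplayBC`: Variance Reduction Beyond Consensus

Write $x_i=z+u_i$, so that the constraints become $\|u_i\|\le r$. We alternate between a gradient step in $z$ and local updates of the offsets $u_i$. An exact local solution can jump when $z$ barely moves, which defeats variance reduction. We damp such jumps with a proximal weight

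$$
\mu=L\eta^2/\epsilon^2\le L.
$$

Given $z^{t+1}$, device $i$ considers

$$
\ell_i^t(u)=f_i(z^{t+1}+u)+\frac\mu2\|u-u_i^t\|^2,\qquad\|u\|\le r. \tag{3}
$$

It runs projected gradient descent on (3) from $u_i^t$ with step size $1/(2L)$. It stops after the first step of length at most $\eta/(32L)$, and calls the result $u_i^{t+1}$.

This update is deterministic and is defined for every device at every iteration. A sampled device downloads the global iterates it missed and *replays* the corresponding updates.

The server tracks the device averages of two sequences,

$$
v_i^t=\nabla f_i(z^t),\qquad\tilde v_i^t=\nabla f_i(z^t+u_i^t)-\nabla f_i(z^t).
$$

A *tracker* with parameters $(n_0,\nu)$ has period $q=\lceil\sqrt{n_0\nu}\rceil$ and batch size $B=\lceil\sqrt{n_0/\nu}\rceil$. When $q$ divides $t$, it resets its estimate to the average over $n_0$ sampled devices, using all devices if $n_0=N$. Otherwise it adds the average increment from time $t-1$ to time $t$ over $B$ sampled devices. Samples are independent and uniform. Below, $\delta$ is the heterogeneity bound of Assumption 4.3.

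> **Algorithm 1: `ReplayBC`**
>
> 1. Set $T=2+\lceil128L\Delta/\epsilon^2\rceil$ and $u_i^0=x_i^0-z^0$.
> 2. Track $v$ with $n_0=\min\{N,1+\lfloor256\delta^2/\epsilon^2\rfloor\}$ and $\nu=1/2$.
> 3. Track $\tilde v$ with $n_0=\min\{N,1+\lfloor256L^2\gamma/\epsilon^2\rfloor\}$ and $\nu=\mu/(16L)$.
> 4. For $t=0,\dots,T-1$, let $g^t$ be the sum of the two estimates at time $t$. Set $z^{t+1}=z^t-g^t/(2L)$, and define $u_i^{t+1}$ by the local update for (3).
> 5. Draw $\hat t$ uniformly from $\{1,\dots,T-1\}$. Output $z^{\hat t}$, with local models $z^{\hat t}+u_i^{\hat t}$.

**Connection to Existing Approaches:** The trackers are SARAH/SPIDER estimators (Nguyen et al., 2017; Fang et al., 2018). `FedBC` penalizes the distance to the global model. Algorithm 1 keeps the ball as a hard constraint and penalizes changes in the offset. Its weight $\mu$ can be far below $L$, so (3) need not be convex.

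## 4. Complexity Analysis

We use the following assumptions.

**Assumption 4.1 (Lipschitz gradients).** Each $\nabla f_i$ is $L$-Lipschitz on $\mathbb R^d$.

**Assumption 4.2 (Initial gap).** A feasible point $(z^0,x_1^0,\dots,x_N^0)$ is given. Its objective value in (1) exceeds the infimum by at most $\Delta$.

**Assumption 4.3 (Bounded heterogeneity).** For all $i,j,x$, we have $\|\nabla f_i(x)-\nabla f_j(x)\|\le\delta$. We allow $\delta=\infty$, which imposes no restriction.

Define

$$
m=\min\{N,L^2\gamma/\epsilon^2\},\qquad n=\min\{N,1+\delta^2/\epsilon^2\}.
$$

**Theorem 4.4 (Lower bound).** *There are universal constants $c,C>0$ such that the following holds for $N\ge4$, $K\ge1$, $L,\Delta,\epsilon>0$, $\gamma\ge0$ and $0\le\eta\le\epsilon$.*

*(i) Suppose $m\ge C$ and $L\Delta\ge C\sqrt m\,\epsilon^2$. There are a dimension $d$ and a random instance, satisfying Assumptions 4.1–4.3 with $\delta=L\sqrt\gamma$, on which every protocol with local budget $K$ and at most*

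$$
c\min\Big\{m,\sqrt m\,\frac\epsilon\eta\Big\}\frac{L\Delta}{\epsilon^2}
$$

*uploads succeeds with probability at most $1/4$. Here $\epsilon/0=\infty$.*

*(ii) Suppose $L\Delta\ge C\sqrt N\epsilon^2$. The same conclusion holds with $\delta=\infty$ and $c\sqrt NL\Delta/\epsilon^2$ uploads.*

The proof is in Appendix C. Part (i) is the main result. Part (ii) is the known consensus rate, which we verify for our protocol model and every $\gamma$.

**Theorem 4.5 (Upper bound).** *Under Assumptions 4.1–4.3, let $0<\eta\le\epsilon$. With probability at least $3/4$, Algorithm 1 returns an $(\epsilon,\eta)$-KKT point using $T=O(1+L\Delta/\epsilon^2)$ rounds, local budget $K=O(NT\epsilon^2/\eta^2)$, and*

$$
O\left(n+m+\Big(\sqrt n+\min\Big\{m,\sqrt m\,\frac\epsilon\eta\Big\}\Big)\frac{L\Delta}{\epsilon^2}\right)
$$

*uploads. The same holds for individual tolerances $\gamma_i$ with mean $\gamma$.*

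The proof is in Appendix D. The terms in $n$ are the cost of consensus optimization, and the terms in $m$ are the cost of the tolerance. The number of rounds does not depend on $\eta$.

The lower bound exploits a degeneracy of the ball constraint. If the negative curvature of $f_i$ cancels the curvature supplied by its multiplier, a tiny move of $z$ can change the gradient at the local solution by order $L\sqrt\gamma$. Suppose $m$ groups of devices jump in orthogonal directions by about $\sqrt m\epsilon$ each. Then the average gradient changes by about $\epsilon$, and the server must hear from a constant fraction of the groups to follow it.

Our construction repeats this event along a chain. A local residual $\eta$ lets a device ignore moves of $z$ shorter than about $\eta/L$. Making the chain robust to this slack produces the factor $\sqrt m\epsilon/\eta$.

Let $M^\star$ be the least number of uploads that achieves success probability $3/4$ on all instances in all dimensions, with a finite local budget independent of the dimension.

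**Corollary 4.6 (Global versus local accuracy).** *Let $N\ge4$ and $0<\eta\le\epsilon$.*

*(a) If $\delta=\infty$ and $L\Delta\ge C\sqrt N\epsilon^2$, then*

$$
M^\star=\Theta\Big(\big(\sqrt N+\min\{m,\sqrt m\,\epsilon/\eta\}\big)L\Delta/\epsilon^2\Big).
$$

*(b) If in addition $L\sqrt\gamma\ge\sqrt N\epsilon$, then*

$$
M^\star=\Theta\left(L\Delta\min\Big\{\frac N{\epsilon^2},\frac{\sqrt N}{\epsilon\eta}\Big\}\right).
$$

*(c) Fix $L,\Delta,\gamma>0$ and a finite $\delta\ge L\sqrt\gamma$. For all sufficiently small $\epsilon$, all $N\ge L^2\gamma/\epsilon^2$ and all $\eta\le\epsilon^2/(L\sqrt\gamma)$, we have $M^\star=\Theta(L^3\gamma\Delta/\epsilon^4)$. With the tolerance set to zero, $M^\star=O(\delta L\Delta/\epsilon^3)$.*

The proof is in Appendix E. By (b), full participation is optimal up to a constant in that regime once $\eta\le\epsilon/\sqrt N$. By (c), with many devices and accurate local solutions, a tolerance $0<\gamma\le\delta^2/L^2$ raises the exponent of $1/\epsilon$ to four.

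## 5. Conclusions

We determined the upload complexity of smooth non-convex FL beyond consensus for $\eta\le\epsilon$ and $L\Delta\ge C\sqrt N\epsilon^2$. No change to the multipliers, aggregation rule, sampling rule or number of local steps of `FedBC` can beat this bound for solving (1).

The hard instances are high-dimensional and non-convex. The matching algorithm saves uploads, but it may use as much downlink traffic and local computation as full participation. We do not settle the case $\eta>\epsilon$ or the full dependence on a finite $\delta$, in particular when $\delta<L\sqrt\gamma$.

# Appendix

## A. Additional Context for Related Work

**Device Sampling and Personalization:** Karimireddy et al. (2020) and Jiang et al. (2025) combine sampling with variance reduction for a single shared model. The objective of pFedMe (Dinh et al., 2020) averages Moreau envelopes. These are smooth when the penalty weight is at least $2L$, so variance reduction applies to them. The corresponding object for (1) is the ball envelope (Gruntkowska et al., 2025), which can have kinks. Our replayed iterates are related to the virtual full participation iterates that Pillutla et al. (2022) use in their analysis.

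**Lower Bound Techniques:** Chains hidden by a random rotation and radial clipping follow Woodworth and Srebro (2016), Carmon et al. (2020) and Arjevani et al. (2023). Kornowski (2026) also unlocks a block of coordinates through an average of smooth steps over the preceding block. Smoothing a semiconcave function by sup-convolution is due to Lasry and Lions (1986). We match the convolution kernel to the ball constraint, and we build a chain that stays hard when each device evaluates it at a different nearby point.

## B. Preliminary Results

We first build functions $h_i$ whose approximate stationary points are hard to find. We then turn them into smooth losses $f_i$. All $O(\cdot)$ constants are universal.

Fix three $C^2$ functions on $\mathbb R$:

- $\phi$ equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$, with $0\le\phi'\le2$.
- $P$ is nonnegative and nondecreasing, with $P'=1$ on $[-60,5]$ and $P'=0$ outside $[-61,6]$.
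- $\psi$ is odd, with $0\le\psi'\le1$, $\psi'=1$ on $[-2,2]$ and $\psi'=0$ outside $[-3,3]$.

Let $4\le p\le N$ and $J\ge1$ be integers. The chain has coordinates $\theta=(s,\xi)\in\mathbb R^{J+1}\times\mathbb R^{J\times p}$, with index set $I$. Write $a_{kj}=\sqrt p\,\xi_{kj}$. With the conventions $S_0=1$ and $s_{J+2}=0$, define

$$
\begin{aligned}
S_k&=\frac1p\sum_{j=1}^p\phi(a_{kj}-1),\qquad\Gamma_k=\phi(s_k-3)-\phi(s_{k+1}-3)&&(1\le k\le J),\\
\tau_k&=\phi(4S_{k-1}-1)+\phi(s_k-1)+\phi(s_{k+1}-1)&&(1\le k\le J+1),\\
\Phi(\theta)&=-60\sum_{k=1}^{J+1}\tau_kP(s_k).
\end{aligned}
$$

All devices share $\Phi$. We use two families of private terms:

$$
\begin{aligned}
\text{kinked:}\quad&\Psi_j=-3\max\{0,b_{1j},\dots,b_{Jj}\},\qquad b_{kj}=a_{kj}-2+8\Gamma_k;\\
\text{smooth:}\quad&\Psi_j=-3\sqrt p\sum_{k=1}^J\Gamma_k\,\psi(\xi_{kj}).
\end{aligned}
$$

Informally, the switch $s_k$ opens the gate $\Gamma_k$, after which $\Psi_j$ pushes $a_{kj}$ upward. Once enough of these coordinates have risen, $\Phi$ pushes $s_{k+1}$ upward.

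Split the devices into $p$ groups of sizes $N_j\in\{\lfloor N/p\rfloor,\lceil N/p\rceil\}$. For device $i$ in group $j(i)$, put $\omega_i=N/(pN_{j(i)})\le2$. These weights have mean one.

Let $U\in\mathbb R^{d_0\times|I|}$ have orthonormal columns, and let $R=C_0\sqrt{pJ}$ for a large universal constant $C_0\ge1$. Define

$$
\Pi(w)=R\,\psi\Big(\frac{\|w\|}R\Big)\frac w{\|w\|},\qquad\theta(w)=U^\top\Pi(w),
$$

$$
Q(w)=\tfrac12\|w\|^2+\Phi(\theta(w)),\qquad h_i(w)=Q(w)+\omega_i\Psi_{j(i)}(\theta(w)).
$$

The map $\Pi$ is the identity on the ball of radius $2R$. It is $1$-Lipschitz, satisfies $\|\Pi(w)\|\le\min\{\|w\|,3R\}$, and has second derivative $O(1/R)$.

Each $h_i$ is a minimum of finitely many $C^2$ *pieces*, with a single piece in the smooth family. Let $\partial h_i(w)$ be the convex hull of the gradients of the pieces active at $w$. Put $\bar h=\frac1N\sum_ih_i$.

**Lemma B.1.** *There is a universal $\beta_0\ge1$ such that the following holds. Set $(\beta,\sigma)=(\beta_0,\beta_0\sqrt p)$ in the kinked family and $(\beta,\sigma)=(\beta_0\sqrt p,R)$ in the smooth family.*

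*(i) The function $Q$ and every piece of $h_i$ are $\beta$-smooth. Every piece of $h_i-Q$ is $\sigma$-Lipschitz, and every piece of $h_i-\frac12\|\cdot\|^2$ is $(R/2)$-Lipschitz. This remains true if some columns of $U$ are replaced by zero.*

*(ii) We have $\bar h(0)-\inf\bar h=O(J)$. Only one piece of $h_i$ is active at $0$, and $\|\nabla h_i(0)\|=60$.*

*Proof.* **Proof of Statement (i):** The $k$th term of $\Phi$ is a fixed function of $(S_{k-1},s_k,s_{k+1})$, bounded together with its first two derivatives. Each variable occurs in at most two terms. The $S_k$ depend on disjoint blocks of $\xi$, have gradients of norm at most $2$, and have diagonal Hessians bounded by $\sup|\phi''|$. Hence

$$
|\Phi|=O(J),\qquad\|\nabla\Phi\|=O(\sqrt J),\qquad\|\nabla^2\Phi\|=O(1).
$$

Each $b_{kj}$ has gradient $O(\sqrt p)$ and Hessian $O(1)$. The smooth $\Psi_j$ is $\sqrt p$ times a sum of the same kind as $\Phi$. It therefore has gradient $O(\sqrt{pJ})$ and Hessian $O(\sqrt p)$.

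Choose $C_0$ so that every piece of $\Phi+\omega_i\Psi_j$, and each of its two summands, has gradient norm at most $R/2$. Composition with $\theta(\cdot)$ does not increase the gradient bounds, and it adds $O(1)$ to the Hessian bounds. We used only $\|U\|\le1$.

**Proof of Statement (ii):** We have $\|w\|^2\ge\frac1p\sum_{k,j}a_{kj}^2$, where the coordinates are those of $\theta(w)$. In both families, $\Psi_j\ge-3\sum_k(|a_{kj}|+8)$. Since $a^2/2-3|a|\ge-9/2$, it follows that $\bar h\ge-O(J)$.

Near $0$, the private terms vanish, all $b_{kj}$ are negative, and $\Phi=-60P(s_1)\le0$. This gives the remaining claims. ∎

The next lemma shows that stationarity forces the last switch to be on, even if devices use different nearby points.

**Lemma B.2.** *There is a universal $c_0\in(0,1/10]$ such that the following holds in both families. Suppose $g_i\in\partial h_i(w_i)$ for all $i$, and*

$$
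\Big\|\frac1N\sum_ig_i\Big\|\le c_0,\qquad\frac1N\sum_i\|w_i-y\|^2\le\frac{c_0^2}p.
$$

*Then the coordinate $s_{J+1}$ of $\theta(y)$ is at least $2$.*

*Proof.* Unless stated otherwise, chain quantities are evaluated at $\theta(y)$. Lemma B.1 gives $\|g_i-w_i\|\le R/2$, so $\|y\|\le R/2+2c_0\le R$. Thus $\Pi$ is the identity near every point within distance $1$ of $y$.

Put $A_{kj}=-\sqrt p\,\partial\Phi/\partial\xi_{kj}$. Since $P\ge0$ and each $\tau_k$ is nondecreasing in every coordinate,

$$
\frac{\partial\Phi}{\partial s_k}\le-60\tau_kP'(s_k),\qquad A_{kj}\ge0,\qquad A_{kj}=0\ \text{ unless }1<a_{kj}<2. \tag{4}
$$

**Step 1: coordinate equations.** We claim that there are numbers $\zeta_k$, $\bar\alpha_{kj}$ with $|\zeta_k|\le48$ and $|\bar\alpha_{kj}|\le1$ such that

$$
E_k:=s_k+\frac{\partial\Phi}{\partial s_k}+\zeta_k,\qquad E_{kj}:=a_{kj}-A_{kj}-3\bar\alpha_{kj} \tag{5}
$$

satisfy

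$$
\sum_kE_k^2+\frac1p\sum_{k,j}E_{kj}^2\le\frac1{100}. \tag{6}
$$

In the kinked family, write $g_i=\nabla Q(w_i)+\pi_i$ with $\|\pi_i\|\le\beta_0\sqrt p$. Replace each $\nabla Q(w_i)$ by $\nabla Q(y)$. Also discard $\pi_i$ when $\|w_i-y\|>1$, which happens for at most a fraction $c_0^2/p$ of devices. The modified average has norm at most $c_0+2\beta_0c_0$. We choose $c_0$ so that this is at most $1/10$.

Each retained $\pi_i$ has the form

$$
\pi_i=-3\omega_i\sum_k\alpha_{ik}\,U\nabla b_{kj(i)}(\theta(w_i)).
$$

Here $\alpha_{ik}\ge0$ are the weights on the active pieces, and $\sum_k\alpha_{ik}\le1$. Set $\alpha_{ik}=0$ for discarded terms, and let $\bar\alpha_{kj}$ be the mean of $\alpha_{ik}$ over group $j$. Applying $U^\top$ to the modified average gives a vector with coordinates $E_k$ and $E_{kj}/\sqrt p$, which proves (6). Since $|\partial b_{lj}/\partial s_k|\le16$, we have $|\zeta_k|\le48$.

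In the smooth family, $\|\nabla\bar h(y)\|\le c_0+\beta_0c_0\le1/10$. The coordinates of $U^\top\nabla\bar h(y)$ give (5) and (6), with

$$
\bar\alpha_{kj}=\Gamma_k\psi'(\xi_{kj}),\qquad\zeta_k=-3\sum_l\frac{\partial\Gamma_l}{\partial s_k}\cdot\frac1p\sum_j\sqrt p\,\psi(\xi_{lj}).
$$

By (4) and (5), $|a_{lj}|\le3+|E_{lj}|$. Hence $\frac1p\sum_j|a_{lj}|\le4$. At most two gates depend on $s_k$, and $|\sqrt p\,\psi(\xi_{lj})|\le|a_{lj}|$. Therefore $|\zeta_k|\le3\cdot2\cdot2\cdot4=48$.

**Step 2: the switches.** If $\tau_k\ge1$, then $s_k>5$. Indeed, $s_k\in[-60,5]$ would give $E_k\le5-60+48$, and $s_k<-60$ would give $E_k<-12$. Both contradict (6).

Since $\tau_1\ge1$, we have $s_1>5$. Let $k$ be the largest index with $s_k\ge2$. The inequality $s_l\ge2$ implies $\tau_l\ge1$, and also $\tau_{l-1}\ge1$ if $l>1$. By downward induction,

$$
s_l>5\quad(l\le k),\qquad s_l<2\quad(l>k). \tag{7}
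$$

Suppose for contradiction that $k\le J$. Then $\tau_{k+1}<1$, so $S_k<1/2$. More than $p/2$ groups therefore have $a_{kj}<2$.

**Step 3: an unbalanced coordinate.** Call device $i$ *regular* if $\|w_i-y\|\le1/\sqrt p$. At most $c_0^2N$ devices are irregular, and each group has at least $N/(2p)$ members. So at most $20c_0^2p\le p/5$ groups have more than a tenth of their members irregular. By (6), at most $p/25$ groups have $|E_{lj}|>1/2$ for some $l$.

Choose a group $j$ outside these two sets with $a_{kj}<2$. By (7), $\Gamma_k=1$, so $\bar\alpha_{kj}\ge0$ in both families. Equations (4) and (5) give

$$
a_{kj}\ge3\bar\alpha_{kj}-\tfrac12\ge-\tfrac12,\qquad a_{lj}\le\tfrac72\quad\text{for all }l. \tag{8}
$$

In the smooth family, $|\xi_{kj}|\le2$, so $\bar\alpha_{kj}=1$.

In the kinked family, take a regular device $i$ in group $j$. Each $s$- and $a$-coordinate at $w_i$ is within $1$ of its value at $y$. By (7), at $w_i$ we have $\Gamma_k=1$ and $\Gamma_l=0$ for $l\ne k$. By (8), at $w_i$ we have $b_{kj}\ge9/2$ and $b_{lj}\le5/2$ for $l\ne k$. Thus $\alpha_{ik}=1$, and $\bar\alpha_{kj}\ge9/10$.

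In both families, (8) now gives $a_{kj}\ge2.2$, a contradiction. ∎

We next define the losses. Let $r>0$ and choose $\kappa$ such that

$$
\kappa\ge100\beta,\qquad D:=\kappa r\ge100\sigma. \tag{9}
$$

Let $V^*$ be the radial function on $\mathbb R^{d_0}$ with $V^*(0)=0$ and

$$
\nabla V^*(g)=\frac{rg}{\sqrt{D^2+\min\{\|g\|,D\}^2}}.
$$

This map is continuous. Off the sphere $\|g\|=D$, its Jacobian has eigenvalues in $[1/(3\kappa),1/\kappa]$. The convex conjugate $V$ of $V^*$ is therefore $\kappa$-strongly convex and $3\kappa$-smooth. Its minimum is $V(0)=0$, and $\nabla V=(\nabla V^*)^{-1}$.

Comparing radial derivatives gives $V^*(g)\ge r\sqrt{D^2+\|g\|^2}-rD$. For $\|u\|\le r$, the Cauchy–Schwarz inequality gives $\langle g,u\rangle+D\sqrt{r^2-\|u\|^2}\le r\sqrt{D^2+\|g\|^2}$. Hence

$$
V(u)\le rD-D\sqrt{r^2-\|u\|^2}\qquad(\|u\|\le r). \tag{10}
$$

Let $e_i=(\cos(2\pi i/N),\sin(2\pi i/N))$, so that $\sum_ie_i=0$. Write points of $\mathbb R^2\times\mathbb R^{d_0}$ as $x=(x',x'')$, and set

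$$
H_i(y)=\max_w\{h_i(w)-V(w-y)\},\qquad f_i(x)=D\langle e_i,x'\rangle+H_i(x''). \tag{11}
$$

Since $h_i-\frac\beta2\|\cdot\|^2$ is concave, the maximand is strongly concave. Denote its unique maximizer by $w_i(y)$. The initial point is $z^0=0$ and $x_i^0=(-re_i,0)$.

**Lemma B.3.** *Under (9), the losses (11) have the following properties.*

*(i) They are $3\kappa$-smooth. In the smooth family they are $2\beta$-smooth.*

*(ii) They satisfy Assumption 4.3 with $\delta=3D$.*

*(iii) Their initial gap is at most $C_1J$ for a universal constant $C_1$.*

*(iv) Let $(z,x_1,\dots,x_N)$ be a $(c_0,\eta)$-KKT point, where $2\sqrt p\,\eta\le c_0\kappa$. Then the coordinate $s_{J+1}$ of $\theta(z'')$ is at least $2$.*

*Proof.* **Proof of Statement (i):** We use a standard fact: if $H+\frac a2\|\cdot\|^2$ is convex and $H-\frac a2\|\cdot\|^2$ is concave, then $H$ has an $a$-Lipschitz gradient (Cannarsa and Sinestrari, 2004).

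The function $H_i+\frac{3\kappa}2\|\cdot\|^2$ is a maximum of convex functions. In the smooth family, so is $H_i+\frac\beta2\|\cdot\|^2$, because $H_i(y)=\max_u\{h_i(y+u)-V(u)\}$.

For the other direction, the quadratic form $\beta\|w\|^2-\kappa\|w-y\|^2-2\beta\|y\|^2$ is nonpositive and hence concave. It follows that $h_i(w)-V(w-y)-\beta\|y\|^2$ is jointly concave. Maximizing over $w$ shows that $H_i-\beta\|\cdot\|^2$ is concave, which proves (i).

Fix $y$, and let $w=w_i(y)$ and $g=\nabla H_i(y)$. The function $h_i(w)-V(w-\cdot)$ touches $H_i$ from below at $y$. This and the optimality condition for $w$ give

$$
g=\nabla V(w-y)\in\partial h_i(w),\qquad w=y+\nabla V^*(g). \tag{12}
$$

**Proof of Statement (ii):** Let $g_i=\nabla H_i(y)$ and $g_l=\nabla H_l(y)$. By (12) and Lemma B.1,

$$
\|g_i-g_l\|\le2\sigma+\beta\|w_i(y)-w_l(y)\|\le2\sigma+\frac\beta\kappa\|g_i-g_l\|.
$$

Thus $\|g_i-g_l\|\le D$. The linear terms in (11) contribute at most $2D$.

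**Proof of Statement (iii):** At a feasible point, put $u=z''-x_i''$. Then $\|x_i'-z'\|\le\sqrt{r^2-\|u\|^2}$. Taking $w=z''$ in (11) and using (10) gives

$$
f_i(x_i)\ge D\langle e_i,z'\rangle-Dr+h_i(z'').
$$

So the objective is at least $-Dr+\inf\bar h$. At the initial point, $f_i(x_i^0)=-Dr+H_i(0)$, and

$$
H_i(0)\le h_i(0)+\max_{t\ge0}\Big\{60t-\frac{\kappa-\beta}2t^2\Big\}\le h_i(0)+36.
$$

Lemma B.1(ii) completes the bound.

**Proof of Statement (iv):** Put $w_i=w_i(x_i'')$, $g_i=\nabla H_i(x_i'')$ and $G=\max_i\|g_i\|$. By (12), $\|w_i-z''\|\le(D+G)/\kappa$. Hence

$$
\|g_i-\nabla Q(z'')\|\le\sigma+\frac\beta\kappa(D+G)\le\frac{2D+G}{100}.
$$

The average of the $g_i$ has norm at most $c_0\le D/100$. Therefore $G\le(5D+2G)/100$, and in particular $G\le D$. By (12), $w_i$ is then exactly the $\mathbb R^{d_0}$ component of $x_i+r\nabla f_i(x_i)/\|\nabla f_i(x_i)\|$.

We claim that

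$$
\Big\|x_i+r\frac{\nabla f_i(x_i)}{\|\nabla f_i(x_i)\|}-z\Big\|\le\frac{2r\rho_i}{\|\nabla f_i(x_i)\|}\le\frac{2\rho_i}\kappa. \tag{13}
$$

The second inequality holds because $\|\nabla f_i\|\ge D$. For the first, let $\mathbf n$ be the point of $\mathcal N_i$ nearest to $-\nabla f_i(x_i)$. If $\mathbf n=0$, the middle expression equals $2r$, and the inequality follows from feasibility. Otherwise $x_i-z=r\mathbf n/\|\mathbf n\|$. We then apply

$$
\Big\|\frac{\mathbf a}{\|\mathbf a\|}-\frac{\mathbf n}{\|\mathbf n\|}\Big\|\le\frac{2\|\mathbf a-\mathbf n\|}{\|\mathbf a\|}
$$

with $\mathbf a=-\nabla f_i(x_i)$.

By (13), $\frac1N\sum_i\|w_i-z''\|^2\le4\eta^2/\kappa^2\le c_0^2/p$. Lemma B.2 applies with $y=z''$. ∎

For $r=0$ we use only the smooth family, with $f_i(x)=h_i(x'')$ and $w_i(y)=y$. In that case $2\beta$-smoothness, statement (iii), and the conclusion of (iv) for every $\eta$ follow directly from Lemmas B.1 and B.2.

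**Lemma B.4.** *Let $M=J\lfloor p/4\rfloor$, and let $U$ be uniformly random. If $d_0$ is large enough in terms of $N,K,p,J$, then the following holds for every protocol with local budget $K$ and at most $M$ uploads. With probability at least $3/4$, the coordinate $s_{J+1}$ of $\theta(z'')$ at its output $z$ is less than $1$.*

*Proof.* Pad the protocol to exactly $M$ uploads. First fix the sequence of devices and the shared randomness. Split the steps into $J$ consecutive blocks of length $\lfloor p/4\rfloor$. For a step $t$ in block $k$, let $I_t\subset I$ consist of:

- the switches $s_1,\dots,s_k$;
- all coordinates $\xi_{lj}$ with $l<k$;
- the coordinates $\xi_{kj}$ of the groups used in block $k$ up to and including step $t$.

These sets increase with $t$, and none contains $s_{J+1}$. Call $w$ *$t$-safe* if every coordinate of $\theta(w)$ outside $I_t$ has absolute value less than $1/\sqrt p$.

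Let $i$ be the device at step $t$. Define $h_i^{(t)}$ by replacing the columns of $U$ outside $I_t$ by zero. We claim that $h_i=h_i^{(t)}$ on the open set of $t$-safe points.

On this set, the coordinates outside $I_t$ contribute zero to every $S_l$, $\tau_l$ and $\Gamma_l$. In particular, $S_k\le1/4$ and $S_l=0$ for $l>k$. So for $l>k$ we have $\tau_l=0$, $\Gamma_l=0$ and $b_{lj}<0$. The remaining private terms of device $i$ involve the coordinates $\xi_{lj(i)}$ with $l\le k$, which lie in $I_t$. The same statements hold after the columns are replaced by zero, which proves the claim.

Consider a virtual run in which step $t$ is answered using the loss built from $h_i^{(t)}$. By induction, each query $x$ at step $t$, and its maximizer $w$ in (11), depends only on the columns in $I_t$. The virtual output depends only on the columns in $I_M$.

Given the columns in $I_t$, each other column is uniform on the unit sphere of a subspace of dimension at least $d_0-|I|$. A uniform unit vector in $\mathbb R^l$ has inner product of magnitude at least $a$ with a fixed unit vector with probability at most $2e^{-la^2/2}$.

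Recall that $\|\Pi\|\le3R$, and take a union bound that also ranges over all $N^M$ device sequences. Except with probability

$$
2N^M(MK+1)|I|\exp\Big(-\frac{d_0-|I|}{18pR^2}\Big),
$$

every virtual maximizer at every step $t$ is $t$-safe, and every virtual output $z''$ is $M$-safe. Choose $d_0$ so that this probability is at most $1/4$.

A $t$-safe virtual maximizer is a local maximizer of the true concave maximand in (11). It is therefore the true maximizer. By (11) and (12), the true and virtual oracle answers agree. For $r=0$ this agreement is immediate.

By induction, the two runs coincide for every device sequence simultaneously. This covers any rule for choosing the sequence. Averaging over the shared randomness proves the lemma. ∎

## C. Proof of Theorem 4.4

Rescaling function values and distances preserves protocols and the ratios

$$
\frac{L\Delta}{\epsilon^2},\qquad\frac{L\sqrt\gamma}\epsilon,\qquad\frac\eta\epsilon,\qquad\frac\delta\epsilon.
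$$

We may therefore assume that $\epsilon=c_0$ and give $L$ any positive value we choose. In both parts we take $J=\lfloor\Delta/C_1\rfloor$ after rescaling.

Suppose that $p\ge4$, $J\ge1$, (9) holds, and $2\sqrt p\,\eta\le c_0\kappa$. Lemma B.3(iii) gives Assumption 4.2. By Lemmas B.3(iv) and B.4, every protocol with at most

$$
\frac{p\Delta}{16C_1}=\frac{c_0^2}{16C_1}\cdot\frac pL\cdot\frac{L\Delta}{\epsilon^2} \tag{14}
$$

uploads succeeds with probability at most $1/4$. Here we used $J\lfloor p/4\rfloor\ge p\Delta/(16C_1)$. It remains to choose the parameters.

**Proof of Statement (i):** Use the kinked family with

$$
p=\Big\lfloor\frac{c_0^2\,m}{(300\beta_0)^2}\Big\rfloor,\qquad\kappa=\max\Big\{100\beta_0,\ 2\sqrt p\,\frac\eta\epsilon\Big\},\qquad L=3\kappa.
$$

These choices depend only on scale-invariant quantities. For large $C$, the hypothesis $m\ge C$ gives $4\le p\le N$ and $p=\Theta(m)$. Moreover,

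$$
D=\frac{Lr}3\ge\frac{c_0\sqrt m}3\ge100\beta_0\sqrt p=100\sigma.
$$

So (9) holds, and $2\sqrt p\,\eta\le c_0\kappa$ by the choice of $\kappa$. By Lemma B.3, the losses are $L$-smooth with heterogeneity at most $3D=L\sqrt\gamma$.

Since $\eta\le\epsilon$, we have $L=O(\sqrt m)$. The hypothesis $L\Delta\ge C\sqrt m\epsilon^2$ then gives $J\ge1$ for large $C$. Finally, $p/L=\Omega(\min\{m,\sqrt m\epsilon/\eta\})$, and (14) proves the claim.

**Proof of Statement (ii):** Use the smooth family with $p=N$ and $L=2\beta_0\sqrt N$. The hypothesis gives $J\ge1$ for large $C$.

If $r>0$, choose $\kappa$ large enough for (9) and for $2\sqrt p\,\eta\le c_0\kappa$. Lemma B.3(i) gives $L$-smoothness for every such $\kappa$. If $r=0$, use the losses defined after Lemma B.3, for which (14) needs no condition on $\kappa$. In both cases $p/L=\Omega(\sqrt N)$, and (14) proves the claim. ∎

## D. Proof of Theorem 4.5

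We analyze the iterates of all devices, whether or not they have yet been replayed. Define

$$
G^t=\frac1N\sum_i\nabla f_i(z^t+u_i^t),\qquad W_t=\frac1N\sum_i\|u_i^{t+1}-u_i^t\|^2,
$$

$$
Y_t=\frac1N\sum_i\big[f_i(z^{t+1}+u_i^t)-f_i(z^{t+1}+u_i^{t+1})\big].
$$

All sums over $t$ run from $0$ to $T-1$.

**Local updates.** The function (3) is $2L$-smooth. A projected gradient step of length $a$ decreases it by at least $La^2$. At the new point, the distance from $-\nabla\ell_i^t$ to the normal cone is at most $4La$. Thus the local solver terminates with residual at most $\eta/8$, and

$$
Y_t\ge\frac\mu2W_t,\qquad\Big(\frac1N\sum_i(\rho_i^{t+1})^2\Big)^{1/2}\le\frac\eta8+\mu\sqrt{W_t}. \tag{15}
$$

Here $\rho_i^{t+1}$ is the local residual at iteration $t+1$.

**Descent.** With the offsets fixed, $L$-smoothness shows that the server step changes the objective by at most

$$
-\frac{\langle G^t,g^t\rangle}{2L}+\frac{\|g^t\|^2}{8L}=\frac1{4L}\Big(\|g^t-G^t\|^2-\|G^t\|^2-\frac12\|g^t\|^2\Big).
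$$

The local updates then decrease it by $Y_t$. All iterates are feasible, so summing gives

$$
\sum_t\Big(\|G^t\|^2+\frac12\|g^t\|^2+4LY_t\Big)\le4L\Delta+\sum_t\|g^t-G^t\|^2. \tag{16}
$$

**Tracking error.** The variance of $v_i^t$ over a uniform device is at most $\delta^2$. Also $\frac1N\sum_i\|\tilde v_i^t\|^2\le L^2\gamma$. This is the only place where the size of the tolerances enters, and it uses only their mean. Each reset therefore has mean squared error at most $\epsilon^2/256$.

By smoothness, the mean squared increments satisfy

$$
\frac1N\sum_i\|v_i^{t+1}-v_i^t\|^2\le\frac14\|g^t\|^2,\qquad\frac1N\sum_i\|\tilde v_i^{t+1}-\tilde v_i^t\|^2\le2\|g^t\|^2+2L^2W_t.
$$

The vectors at time $t$ are determined before the samples at time $t$ are drawn. Between resets, each tracking error is therefore a martingale. An update adds at most $1/B$ times the mean squared increment to its second moment. It affects at most $q-1$ iterations, and $(q-1)/B\le\nu$.

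Combining the two trackers and using $\mu\le L$,

$$
\begin{aligned}
\sum_t\mathbb E\|g^t-G^t\|^2
&\le\frac{T\epsilon^2}{64}+2\sum_t\mathbb E\Big[\frac18\|g^t\|^2+\frac\mu{16L}\big(2\|g^t\|^2+2L^2W_t\big)\Big]\\
&\le\frac{T\epsilon^2}{64}+\sum_t\mathbb E\Big[\frac12\|g^t\|^2+\frac{L\mu}4W_t\Big].
\end{aligned}
$$

All expectations are finite, because there are finitely many sampling outcomes. Substituting into (16) and using (15) gives

$$
\sum_t\mathbb E\big[\|G^t\|^2+3LY_t\big]\le4L\Delta+\frac{T\epsilon^2}{64}\le\frac{(T-1)\epsilon^2}{16}. \tag{17}
$$

**Accuracy.** By (15) and (17), $\mathbb E[\|G^{\hat t}\|^2+L\mu W_{\hat t-1}]\le\epsilon^2/16$. With probability at least $7/8$, the bracket is at most $\epsilon^2/2$. In that event,

$$
\|G^{\hat t}\|\le\epsilon,\qquad\mu^2W_{\hat t-1}\le\frac\mu L\cdot\frac{\epsilon^2}2=\frac{\eta^2}2.
$$

Since $1/8+1/\sqrt2<1$, (15) shows that the output satisfies (2).

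**Uploads.** If $n_0\nu\le1$, a tracker resets at every iteration and uses $Tn_0$ uploads. Otherwise it uses at most $\lceil T/q\rceil n_0+TB$. In both cases the count is at most

$$
n_0+3T\min\{n_0,\sqrt{n_0/\nu}\}.
$$

The first tracker has $n_0=O(n)$ and $\nu=1/2$. The second has $n_0=O(1+m)$ and $\nu=\eta^2/(16\epsilon^2)$. Adding their costs gives the stated bound.

**Local budget.** Each local step other than the last decreases (3) by at least $\eta^2/(1024L)$. Over a complete local solve, $f_i$ decreases at least as much as (3) does. The total number of queries over all devices is therefore

$$
O\Big(NT+\frac{NL}{\eta^2}\sum_tY_t\Big).
$$

By (17), its expectation is $O(NT\epsilon^2/\eta^2)$. Take $K$ to be eight times this bound, and abort if a device exceeds it. By Markov's inequality, this adds at most $1/8$ to the failure probability. ∎

## E. Proof of Corollary 4.6

The local budget in Theorem 4.5 does not depend on the dimension, and Theorem 4.4 holds for every budget. Both theorems therefore apply to $M^\star$.

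For (a), apply Theorem 4.5 with $n=N$. Its additive terms satisfy $n+m\le2N=O(\sqrt NL\Delta/\epsilon^2)$. If $m\ge C$, the larger of the two bounds in Theorem 4.4 matches the result. If $m<C$, part (ii) of that theorem suffices.

For (b), we have $m=N$, and $\min\{N,\sqrt N\epsilon/\eta\}\ge\sqrt N$. Substituting into (a) gives the formula.

For (c), we have $m=L^2\gamma/\epsilon^2$ and $\sqrt m\epsilon/\eta\ge m$. The hypotheses of Theorem 4.4(i) hold for small $\epsilon$, which gives the lower bound. In Theorem 4.5, every term other than $mL\Delta/\epsilon^2$ is $O(\epsilon^{-3})$ when $L,\Delta,\gamma,\delta$ are fixed. With zero tolerance, $m=0$, and the same theorem gives $O(\delta L\Delta/\epsilon^3)$ for small $\epsilon$. ∎
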